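\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tK}{\widetilde{\mathcal{K}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\SAPE}{\mathrm{SAPE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{I}}

\title{\bf The Minimax Regret of Every Policy Class:\\ Joint Balancing for Complete\\ and Right Censored Data}
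\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difficulty of learning an individualized treatment rule depends both on the rules that are allowed and on what is assumed about the outcomes. Matching upper and lower bounds on the regret are known only for particular choices of the two. We determine the minimax regret, conditionally on the covariates and up to one logarithmic factor, for every policy class and every symmetric convex outcome model. It is the value of a convex program that chooses balancing weights for all policies jointly. With Gaussian errors the result holds for every design and sample size, has explicit constants, and needs no overlap. It implies that learning a good policy is nearly as hard as evaluating all policies at once. We show that the logarithm cannot be improved by more than an iterated logarithm. We then prove the same characterization for observational studies with right censored survival times, under overlap and a kernel model for the outcomes. Our learner models neither treatment assignment nor censoring. Its worst case regret is within a factor $O(\log n)$ of the best that could be achieved if every subject's uncensored survival time were seen under every treatment. For monotone rules and Sobolev outcomes we obtain the exact minimax rate.
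\end{abstract}

\section{Introduction}
\label{sec:intro}

An investigator who estimates a treatment rule usually makes two restrictions. The rule must come from a policy class $\Pi$, for reasons of cost or interpretability. The mean outcomes are taken to lie in a model $\cF$, such as a ball of a reproducing kernel Hilbert space (RKHS). Either restriction makes learning easier. A basic question is how small the regret can be when both are in force, and which method achieves it.

Balanced policy learning \citep{kallus2018} uses both restrictions. It evaluates each policy with the weights that minimize a worst case mean squared error over an RKHS ball, and it selects the policy with the best estimate. \citet{leete2019} carried this method to right censored survival times by imputing the censored outcomes. They report a regret of order $\mathfrak{R}_n(\Pi)+r_n+n^{-1/2}$, where $\mathfrak{R}_n(\Pi)$ is the Rademacher complexity and $r_n$ is the convergence rate of the estimated conditional survival function. Their simulations favor balancing over inverse weighting, and they point out that $r_n$ can be very slow. No lower bound accompanies these results, so they do not tell us whether some other method could do much better.

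For the evaluation of a single policy from complete data there is a classical answer. Under Gaussian errors, the best weighted estimator of a linear functional is nearly minimax among all estimators, for any convex model \citep{donoho1994}. In this article we prove the corresponding statement for learning. The weights must be chosen with learning in mind: a maximizer is misled by the largest of the estimation errors, so we replace the variance in the balancing criterion by the expected maximum of the noise over $\Pi$. Let $\fB$ denote the optimal value of the resulting convex program. Our main results take the form
\[
\frac{\fB}{C\log n}\;\le\;\text{minimax regret}\;\le\;\text{worst case regret of joint balancing}\;\le\;C\,\fB ,
\]
with a constant $C$ that does not depend on the policy class, the shape of the outcome model, or the covariates. The first inequality is the main step, since it must hold for all learners without any knowledge of the geometry of $\Pi$ or $\cF$. We obtain a prior from the dual of the balancing program and then repeatedly replace it by the law of its own posterior mean. Within logarithmically many steps, one of these priors must be hard.

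Section \ref{sec:meth} gives the setting, reviews earlier work and defines the method. Section \ref{sec:theory} contains the theory, first for complete and then for censored data. Section \ref{sec:app} applies it to monotone treatment rules, and Section \ref{sec:disc} discusses what remains open. Two longer proofs are in the Appendix.

\section{Methods}
\label{sec:meth}

\subsection{Problem Setup and Notation}

There are $n$ subjects and $m$ treatments. The covariates $X_1,\dots,X_n$ lie in an arbitrary set, and all statements are conditional on them. Subject $i$ receives treatment $A_i\in[m]$, equal to $a$ with probability $\varphi_a(X_i)$. Let $T_i(a)$ be the failure time under treatment $a$, truncated at the end of follow-up, which we scale to be $1$. With censoring time $C_i$, we observe $A_i$, $Y_i=\min\{T_i(A_i),C_i\}$ and $\Delta_i=\ind\{T_i(A_i)\le C_i\}$.

\begin{assumption}[Exchangeability and independent censoring]\label{as:exch}
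Given the covariates, the subjects are independent, $A_i$ is independent of each $T_i(a)$, and $C_i$ is independent of $T_i(A_i)$ given $A_i$.
\end{assumption}

We call an element of $\R^{n\times m}$ a table, and write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm. The mean outcomes form the table $\mu_{ia}=\E[T_i(a)\mid X_i]$. A policy $\pi$ is identified with the table of its treatment probabilities $\pi_a(X_i)$. Its sample-average policy effect and its regret in the class $\Pi$ are
\[
\SAPE(\pi)=\frac1n\ip{\pi}{\mu},\qquad \Reg(\pi)=\max_{\pi'\in\Pi}\SAPE(\pi')-\SAPE(\pi).
\]
A learner is any possibly randomized map from the data to $\Pi$. We take $\Pi$ to be finite. This is automatic for deterministic rules, and any other class can be replaced by a finite net with an arbitrarily small effect on the regret. No constant below depends on the size of $\Pi$.

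\begin{assumption}[Outcome model]\label{as:model}
$\mu=c\mathbf 1+f$, where $c\in\R$, $\mathbf 1$ is the table of ones, and $f$ belongs to a known compact convex set of tables $\cF$ with $\cF=-\cF$.
\end{assumption}

\noindent Balls of RKHS, H\"older, total variation and $\ell_1$ norms are examples, as are their intersections with symmetric convex restrictions on the treatment contrasts. We put
\[
h(f)=\frac1n\max_{\pi\in\Pi}\ip{\pi}{f},\qquad \|u\|_{*}=\max_{f\in\cF}\ip{u}{f},
\]
so that $\Reg(\pi)=h(f)-\ip{\pi}{f}/n$ whatever the value of $c$.

Our model for complete data is the \emph{Gaussian model}, in which one observes
\begin{equation}\label{eq:gauss}
Z=Df+g,\qquad g\sim N(0,I_N),
\end{equation}
for a known linear map $D$ from tables to $\R^N$. The main example is a reward, such as the log survival time, with normal errors of known variance $\sigma_i^2$ and $c=0$. Then $(Df)_i=f_{iA_i}/\sigma_i$ for the treatments actually assigned. Since $D$ is arbitrary, the table may also contain rows for a target population whose outcomes are never observed.

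\subsection{Existing Approaches to Policy Learning}

One line of work measures the size of $\Pi$. \citet{kitagawa2018} show that $(\mathrm{VC}(\Pi)/n)^{1/2}$ is the minimax order of the regret with known propensities, when the outcome functions and the covariate distribution are unrestricted. \citet{athey2021} and \citet{zhou2023} give bounds of this type with estimated propensities. These bounds do not improve when $\cF$ is small. A second line measures the size of $\cF$ and bounds the regret by a regression error \citep{qian2011}. Recent minimax results in this direction treat H\"older signals \citep{koch2026} and Gaussian kernels \citep{barnhard2026}. The interaction of two function classes has been studied in a distribution-free setting, through combinatorial dimensions, by \citet{hu2023}.

Finite sample optimality for general convex models is known for one linear functional \citep{donoho1994}, and \citet{armstrong2021} apply it to treatment effects. For a choice between two policies, \citet{yata2021} finds an exact minimax regret rule in the Gaussian model with a symmetric convex parameter set, extending \citet{stoye2012}. For many functionals at once, \citet{juditsky2020} prove near-optimality of polyhedral estimates for signal sets and norms with special structure, notably those described by quadratic matrix inequalities. We know of no earlier result that covers arbitrary pairs $(\Pi,\cF)$.

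With censored data, \citet{pham2023} construct an efficient balancing estimator of a fixed survival contrast in discrete time, given a hazard estimate that converges faster than $n^{-1/4}$. They do not consider learning.

\subsection{Jointly Balanced Policy Learning}

Given a vector $Z$ that estimates $Df$, assign to each policy a vector of weights $W_\pi\in\R^N$, and set
\begin{equation}\label{eq:learner}
\hat\psi(\pi)=\frac1n\ip{W_\pi}{Z},\qquad \hat\pi\in\argmax_{\pi\in\Pi}\hat\psi(\pi).
\end{equation}
A bias shared by all policies does not affect $\hat\pi$, so we allow a common table $v$ to be left unbalanced. For $b\ge0$ and $g\sim N(0,I_N)$, define
\begin{equation}\label{eq:B}
\fB_b=\frac1n\min_{v,\,(W_\pi)}\left[\max_{\pi\in\Pi}\Big\{\|\pi-v-D^TW_\pi\|_*+b|W_\pi|\Big\}+\E\max_{\pi\in\Pi}\ip{W_\pi}{g}\right].
\end{equation}
The \emph{jointly balanced learner} is \eqref{eq:learner} with weights that attain this minimum. The first term in \eqref{eq:B} is the usual worst case bias. The last term is nonnegative, and it rewards weights that are shared by many policies. The term $b|W_\pi|$ protects against a further error in $Z$ of length about $b$. We use $b=0$ for complete data.

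The program is convex and does not involve the outcomes. Its minimum is attained. Indeed, $v$ may be restricted to the span of $\cF$, and for $b=0$ we may fix one $W_\pi$ at zero by shifting $v$. The objective is then coercive.

Gaussian widths have been used as a criterion for experimental design by \citet{katz2020}. When $D$ is the identity, $b=0$ and $\cF$ is a cube, \eqref{eq:B} is essentially the functional in the theorem of \citet{bednorz2014} on Bernoulli processes.

\subsection{Extension to Right Censored Data}

With censored data we first construct the vector $Z$, by balancing each risk set. Let $\cK$ be a positive semidefinite kernel with $\cK(x,x)\le1$, and let
\[
\tK=\frac1{2-\cK}=\sum_{k\ge0}2^{-k-1}\cK^k .
\]
This is again a kernel bounded by $1$. Choose $k_1,\dots,k_n\in\R^n$ with $\ip{k_i}{k_j}=\tK(X_i,X_j)$. Fix a treatment $a$, put $\eta=(\log n)^2$, and define
\begin{equation}\label{eq:H}
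\begin{gathered}
J_i(t)=\ind\{A_i=a,\,Y_i\ge t\},\qquad \Gamma_t=\eta I+\sum_iJ_i(t)k_ik_i^T,\\
H_{ji}(t)=J_i(t)\,k_j^T\Gamma_t^{-1}k_i .
\end{gathered}
\end{equation}
The row $H_{j\cdot}(t)$ minimizes $|k_j-\sum_iw_ik_i|^2+\eta|w|^2$ over weights $w$ supported on the risk set, so it makes that risk set resemble subject $j$. For every $j\in[n]$, whichever treatment $j$ received, set
\begin{equation}\label{eq:muhat}
\widehat S_j(t)=\prod_{i:\,A_i=a,\ \Delta_i=1,\ Y_i\le t}\{1-H_{ji}(Y_i)\}\quad(t<1),\qquad \hat\mu_{ja}=\int_0^1\widehat S_j(t)\,dt .
\end{equation}
This is the product integral of a kernel ridge version of the least squares estimator of \citet{aalen1980}. The ridge is kept small, so that $\hat\mu$ is noisy but has little bias. The remaining smoothing is left to the joint weights, which take $\Pi$ into account.

\begin{algorithm}\label{alg}
\emph{Jointly balanced policy learning for right censored data}

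\noindent{\bf Step 1:} Compute the table $\hat\mu$ from \eqref{eq:H} and \eqref{eq:muhat}.\\
{\bf Step 2:} Let $D$ be the orthogonal projection that subtracts from a table the average of its $nm$ entries, and put $Z=D\hat\mu$.\\
{\bf Step 3:} Solve \eqref{eq:B} with this $D$ and $b=\log n$.\\
{\bf Step 4:} Return the policy $\hat\pi$ of \eqref{eq:learner}.
\end{algorithm}

\section{Theory}
\label{sec:theory}

\subsection{Complete Data}

In the Gaussian model, define the minimax regret and the minimax risk for evaluating all policy contrasts simultaneously:
\begin{align*}
\cR&=\inf_{\tilde\pi}\sup_{f\in\cF}\E\,\Reg(\tilde\pi),\\
\cE&=\inf_{\tilde\psi}\sup_{f\in\cF}\E\max_{\pi,\pi'\in\Pi}\big|\tilde\psi(\pi)-\tilde\psi(\pi')-\SAPE(\pi)+\SAPE(\pi')\big|.
\end{align*}
The infima are over all learners and all estimators. Let
\[
\rho=\min\Big\{\max_{f\in\cF}|Df|,\ \sqrt{\rank D}\Big\},
\]
which is at most $\sqrt n$ when one outcome is observed per subject.

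\begin{thm}\label{thm:main}
In the Gaussian model, for every $\Pi$, every $D$ and every $\cF$ as in Assumption \ref{as:model},
\[
\frac{\fB_0}{28+4\log_2(1+\rho)}\;\le\;\cR\;\le\;\cE\;\le\;2\fB_0 .
\]
The jointly balanced learner has expected regret at most $2\fB_0$ for every $f\in\cF$.
\end{thm}

The theorem makes no overlap assumption, and the policy effects need not be identified. Its lower bound rests on two lemmas. The first converts the balancing program into a prior.

\begin{deff}
A random table $f$ is \emph{$b$-diffuse} if $f\in\cF$ almost surely, $\E f=0$, and
\[
\E\exp\ip{u}{Df}\le\exp(|u|^2/2+b|u|)\qquad\text{for all }u\in\R^N .
\]
\end{deff}

\begin{lem}\label{lem:dual}
There is a $b$-diffuse $f$ with $\E h(f)\ge\fB_b/2$ and $(\E|Df|^2)^{1/2}\le\rho+b$.
\end{lem}

\begin{proof}
Let $p$ range over probability vectors on $\Pi$, let $f_\pi\in\cF$ and $|e_\pi|\le b$, and let $q$ range over measurable maps from $\R^N$ to probability vectors on $\Pi$. The bracket in \eqref{eq:B} is the maximum over these variables of
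\[
\sum_\pi\Big\{\ip{\pi-v}{p_\pi f_\pi}+\big\langle W_\pi,\ \E[g\,q_\pi(g)]+p_\pi e_\pi-p_\pi Df_\pi\big\rangle\Big\}.
\]
This expression is affine in $(v,W)$ and linear in the vector $(p_\pi f_\pi,\,p_\pi e_\pi,\,\E[g\,q_\pi(g)])_{\pi\in\Pi}$. That vector ranges over a compact convex set, because the maps $q$ form a weakly compact convex subset of $L^2$. By the minimax theorem we may exchange the minimum and the maximum. The infimum over $(v,W)$ is $-\infty$ unless their coefficients vanish. Hence the variables can be chosen so that
\begin{equation}\label{eq:kkt}
\sum_\pi p_\pi f_\pi=0,\qquad p_\pi(Df_\pi-e_\pi)=\E[g\,q_\pi(g)],\qquad \sum_\pi p_\pi\ip{\pi}{f_\pi}=n\fB_b .
\end{equation}

Toss a fair coin. On heads draw a policy $\varpi$ from $q(g)$, and on tails draw it from $p$, independently of $g$. Then $\PP(\varpi=\pi)\ge p_\pi/2$, so $\kappa_\pi=p_\pi/\{2\PP(\varpi=\pi)\}$ lies in $[0,1]$ on the support of $\varpi$. Put $f=\kappa_\varpi f_\varpi\in\cF$. The three identities in \eqref{eq:kkt} give
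\[
\E f=0,\qquad Df=\E[g\mid\varpi]+\kappa_\varpi e_\varpi,\qquad \E h(f)\ge\frac1n\E\ip{\varpi}{f}=\frac{\fB_b}2 .
\]
The middle identity and Jensen's inequality show that $f$ is $b$-diffuse. Projecting that identity onto the range of $D$ gives $(\E|Df|^2)^{1/2}\le\sqrt{\rank D}+b$. Also $|Df|\le\max_{f'\in\cF}|Df'|$.
\end{proof}

The prior of Lemma \ref{lem:dual} need not itself be hard, because a nonlinear learner may be able to decode it. The second lemma deals with this. It uses only an information bound, so it will apply to survival data as well.

\begin{lem}\label{lem:lower}
Let $(Q_f)_{f\in\cF}$ be a measurable family of laws for the data such that $\KL(Q_f\|Q_0)\le|Df|^2/2$, and let
$R=\inf_{\tilde\pi}\sup_{f\in\cF}\E_{Q_f}[h(f)-\ip{\tilde\pi}{f}/n]$. Then
\[
\fB_b\le\{28+32b+4\log_2(1+\rho)\}\,R .
\]
\end{lem}

\begin{proof}
\emph{Step 1: passing to the posterior mean.} Let $f$ be $b$-diffuse. Draw data $O$ from $Q_{f/2}$ and put $f'=\E[f\mid O]$. By convexity of $\cF$ and Jensen's inequality, $f'$ is again $b$-diffuse. Every learner satisfies $\E\ip{\tilde\pi}{f}=\E\ip{\tilde\pi}{f'}\le n\E h(f')$. Its average regret under the random parameter $f/2$ is therefore at least $\{\E h(f)-\E h(f')\}/2$, and so
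\begin{equation}\label{eq:loss}
\E h(f')\ge\E h(f)-2R .
\end{equation}

\emph{Step 2: the posterior mean is shorter.} Let $K(O)$ be the Kullback--Leibler divergence of the posterior law of $f$ from its prior. The Donsker--Varadhan inequality, used as in \citet{russo2016}, gives
\[
\ip{u}{Df'}\le K(O)+|u|^2/2+b|u|\qquad\text{for all }u .
\]
Optimizing over $u$ yields $(|Df'|-b)_+^2\le2K(O)$. Now $\E K(O)$ is the mutual information between $f$ and $O$, which is at most $\E\,\KL(Q_{f/2}\|Q_0)\le\E|Df|^2/8$. By Minkowski's inequality,
\begin{equation}\label{eq:contract}
(\E|Df'|^2)^{1/2}\le b+\tfrac12(\E|Df|^2)^{1/2}.
\end{equation}

\emph{Step 3: short priors have little value.} Fix $f\in\cF$ with $|Df|\le1/2$. By Pinsker's inequality $Q_f$ and $Q_{-f}$ are each within $1/4$ of $Q_0$ in total variation, hence within $1/2$ of each other. The regrets of any policy at $f$ and at $-f$ are nonnegative and sum to $h(f)+h(-f)$. It follows that $h(f)+h(-f)\le4R$. Rescaling a general $f\in\cF$ by $1/\max(1,2|Df|)$ gives $h(f)+h(-f)\le4R(1+2|Df|)$. If $f$ is random with mean zero, then $\E h(-f)\ge h(0)=0$, and thus
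\begin{equation}\label{eq:short}
\E h(f)\le4R\{1+2(\E|Df|^2)^{1/2}\}.
\end{equation}

\emph{Step 4: iteration.} Let $f^{(0)}$ be given by Lemma \ref{lem:dual}. Obtain $f^{(k+1)}$ from $f^{(k)}$ as in Step 1, using the law of $f^{(k)}$ as the prior. By \eqref{eq:contract}, $(\E|Df^{(k)}|^2)^{1/2}\le2b+2^{-k}\rho$. For $k=\lceil\log_2(1+\rho)\rceil$ this is at most $2b+1$. Then \eqref{eq:loss} and \eqref{eq:short} give
\[
\fB_b/2\le\E h(f^{(0)})\le2kR+\E h(f^{(k)})\le(2k+12+16b)R .
\]
The claim follows from $k\le1+\log_2(1+\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality is Lemma \ref{lem:lower} with $Q_f=N(Df,I_N)$ and $b=0$. A maximizer of any $\tilde\psi$ has regret at most the largest error in its contrasts, so $\cR\le\cE$. For the optimal weights,
\[
n\{\hat\psi(\pi)-\SAPE(\pi)\}=\ip{W_\pi}{g}-\ip{\pi-v-D^TW_\pi}{f}-\ip{v}{f}-nc .
\]
The last two terms cancel in contrasts. By the symmetry of $g$ and of $\cF$, the expected largest contrast error of $\hat\psi$ is at most $2\fB_0$. This bounds both $\cE$ and the expected regret of $\hat\pi$.
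\end{proof}

Lemmas \ref{lem:dual} and \ref{lem:lower} never use the fact that the elements of $\Pi$ are policies. They therefore extend the near-optimality of polyhedral estimates \citep{juditsky2020} to every symmetric convex model and every norm, although without the efficient computation available in that work. We state this for polyhedral norms, which approximate any norm arbitrarily well.

\begin{cor}\label{cor:norm}
Let $\Pi=-\Pi$ be any finite set of tables and let $\|f\|=\max_{\pi\in\Pi}\ip{\pi}{f}$. In the Gaussian model, take weights attaining $\fB_0$ and let
\[
\hat f\in\argmin_{f'\in\cF}\ \max_{\pi,\pi'\in\Pi}\ip{W_\pi-W_{\pi'}}{Z-Df'} .
\]
Then $\sup_{f\in\cF}\E\|\hat f-f\|\le4\{28+4\log_2(1+\rho)\}\inf_{\tilde f}\sup_{f\in\cF}\E\|\tilde f-f\|$.
\end{cor}

\begin{proof}
Since the true $f$ is feasible in the definition of $\hat f$,
\[
2\|\hat f-f\|=\max_{\pi,\pi'}\ip{\pi-\pi'}{\hat f-f}\le4\max_\pi\|\pi-v-D^TW_\pi\|_*+2\max_{\pi,\pi'}\ip{W_\pi-W_{\pi'}}{g},
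\]
so $\E\|\hat f-f\|\le2n\fB_0$. For any estimator $\tilde f$, a maximizer of $\ip{\pi}{\tilde f}$ has regret at most $2\|\tilde f-f\|/n$. Now apply Lemma \ref{lem:lower}.
\end{proof}

The logarithm in Theorem \ref{thm:main} is not an artifact of the iteration. The next result is proved in the Appendix.

\begin{thm}\label{thm:gap}
There are a constant $c_0>0$ and instances of the Gaussian model, with two treatments, $\cF$ a Euclidean ball in the outcomes of one treatment, and $\rho$ arbitrarily large, for which
\[
\fB_0\ge c_0\,\frac{\log\rho}{\log\log\rho}\;\cR .
\]
\end{thm}

\subsection{Right Censored Data}

We now return to the survival data of Section 2.1. In place of a convergence rate for an imputation model, we assume a bound on a kernel norm of the hazard.

\begin{assumption}[Kernel model]\label{as:kernel}
Every $f\in\cF$ has the form $f_{ia}=f_a(X_i)$ with $\|f_a\|_{\cK}\le\gamma$ for all $a$. On $[0,1)$, $T_i(a)$ has hazard $\lambda_a(t\mid X_i)$, where $\|\lambda_a(t\mid\cdot)\|_{\tK}\le L$ for all $t$ and $a$. Here $L\ge2$.
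\end{assumption}

\noindent The rules for sums and products of kernels \citep{aronszajn1950} give
\begin{equation}\label{eq:series}
\Big\|\sum_{k\ge0}c_ku^k\Big\|_{\tK}^2\le\sum_{k\ge0}2^{k+1}c_k^2\,\|u\|_\cK^{2k}.
\end{equation}
The hazard condition therefore holds for some $L$ if the hazard has bounded $\cK$-norm. It also holds if the hazard is $\lambda_0(t)\exp\{u_{a,t}(x)\}$ with $\lambda_0$ and $\|u_{a,t}\|_\cK$ bounded. No smoothness in time and no rate of eigenvalue decay is required.

\begin{assumption}[Strong overlap]\label{as:overlap}
$\varphi_a(X_i)\,\PP(C_i\ge1\mid X_i,A_i=a)\ge1/\alpha$ for all $i$ and $a$.
\end{assumption}

\noindent The assignment and censoring mechanisms are otherwise arbitrary. In this subsection $n\ge3$, and $C$ denotes constants that depend only on $(m,\alpha,\gamma,L)$.

\begin{lem}\label{lem:muhat}
Under Assumptions \ref{as:exch}, \ref{as:kernel} and \ref{as:overlap}, there are an event $\Omega$ with $\PP(\Omega^c)\le C/n$ and random tables $\xi,\zeta$ such that $\hat\mu-\mu=\xi+\zeta$ on $\Omega$, $|\zeta|\le C\log n$, and
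\[
\PP(|\ip{w}{\xi}|>x|w|)\le2e^{-x^2/C}\qquad\text{for every fixed table $w$ and all }x>0 .
\]
\end{lem}

\noindent The proof is in the Appendix.

\begin{thm}\label{thm:cens}
Fix any covariates, policy class $\Pi$, kernel $\cK$ and model $\cF$ as above. Let $\fB=\fB_{\log n}$, with $D$ as in Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] Under every law satisfying Assumptions \ref{as:exch}--\ref{as:overlap}, Algorithm \ref{alg} has $\E\,\Reg(\hat\pi)\le C\,\fB$.
\item[(b)] Every learner has worst case expected regret at least $\fB/(C\log n)$ over these laws. This remains true if the assignment and censoring mechanisms are fixed and known, and even if the learner is given all $nm$ uncensored times $T_i(a)$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\pi^*$ be optimal in $\Pi$. Each of $\max_\pi\|\pi-v-D^TW_\pi\|_*$, $(\log n)\max_\pi|W_\pi|$ and $\E\max_\pi\ip{W_\pi}{g}$ is at most $n\fB$. In particular
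\begin{equation}\label{eq:basic}
n\,\Reg(\hat\pi)=\ip{\pi^*-\hat\pi}{f}\le2n\fB+\ip{W_{\pi^*}-W_{\hat\pi}}{Df}.
\end{equation}
Since $|Df|\le\gamma\sqrt{nm}$, the regret is always at most $C\sqrt n\,\fB$, so $\Omega^c$ contributes at most $C\fB$ to its expectation.

On $\Omega$ we have $Z=Df+D\xi+D\zeta$, because $D\mathbf 1=0$. Also $\ip{W_{\pi^*}-W_{\hat\pi}}{Z}\le0$. The last term of \eqref{eq:basic} is therefore at most
\[
\max_{\pi,\pi'}\ip{W_\pi-W_{\pi'}}{D\xi}+2|\zeta|\max_\pi|W_\pi| .
\]
The second summand is at most $Cn\fB$. For the first we use the subgaussian comparison theorem \citep[Theorem 2.4.12]{talagrand2014}: if a process $(U_w)$, indexed by a finite subset of Euclidean space, satisfies $\PP(|U_w-U_{w'}|>x|w-w'|)\le2e^{-x^2}$ for all $x>0$, then $\E\max_{w,w'}|U_w-U_{w'}|$ is at most a universal multiple of $\E\max_w\ip{w}{g}$. As $D$ is an orthogonal projection, Lemma \ref{lem:muhat} verifies the hypothesis for $U_w=\ip{w}{D\xi}/\sqrt C$. The first summand thus has expectation at most $Cn\fB$.

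(b) Put $s=1/\{32(1+\gamma)\}$. For $f\in\cF$ let $p_{ia}=1/4-2s(Df)_{ia}$, which lies in $[1/8,3/8]$. Under $Q_f$, let the $nm$ times be independent, with $T_i(a)$ uniform on $(0,1)$ with probability $p_{ia}$ and equal to $1$ otherwise. Then $\mu_{ia}=1-p_{ia}/2$, so $\mu$ is a constant plus $sf$, and Assumption \ref{as:model} holds.

To check Assumption \ref{as:kernel}, write $p_{ia}=p_0+u_a(X_i)$ with a constant $p_0\in(0,1/2]$ and $u_a=-2sf_a$, so that $\|u_a\|_\cK\le1/16$. The hazard is
\[
\frac{p_0+u_a}{1-t(p_0+u_a)}=\frac{p_0}{1-tp_0}+\sum_{k\ge1}\frac{t^{k-1}}{(1-tp_0)^{k+1}}\,u_a^k .
\]
By \eqref{eq:series}, its squared $\tK$-norm is at most $2+\sum_{k\ge1}8^{k+1}256^{-k}<4\le L^2$.

Bounding the Kullback--Leibler divergence of Bernoulli laws by their chi-square divergence, we get
\begin{equation}\label{eq:kl}
\KL(Q_f\|Q_{f'})\le\tfrac{64}{7}\cdot4s^2|D(f-f')|^2\le\tfrac12|D(f-f')|^2 .
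\end{equation}
The regret under $Q_f$ is $s$ times the loss in Lemma \ref{lem:lower}. That lemma, with $b=\log n$ and $\rho\le\sqrt{nm}$, proves the bound for learners that see all the times. Censored data from any fixed mechanism can be simulated from these times, so the bound holds for such data too.
\end{proof}

For comparison with \citet{leete2019}, take $v=\mathbf 1/m$ and $W_\pi=\pi-v$ in \eqref{eq:B}. The bias vanishes, and
\[
\fB\le\frac1n\E\max_{\pi\in\Pi}\ip{\pi}{g}+\frac{\log n}{\sqrt n}.
\]
The first term is the Gaussian analogue of the Rademacher complexity, and no imputation rate $r_n$ appears. The next section shows that the optimal weights can do polynomially better than this choice.

\section{Application to Monotone Treatment Rules}
\label{sec:app}

Suppose that there are two treatments and $d\ge3$ measures of disease severity. We require that if a patient is given treatment 2, then so is every patient who is at least as severe on all measures. Let $\Pi$ consist of all deterministic rules with this property. Let the covariates be the centers of the $n$ cubes in a dyadic partition of $[0,1]^d$. Let $\cK$ be the kernel of the Sobolev space $H^\beta([0,1]^d)$ for an integer $\beta>d/2$, scaled so that $\cK(x,x)\le1$, and let $\cF$ be given by $\|f_1\|_\cK,\|f_2\|_\cK\le\gamma$ with $\gamma>0$. Constants may now also depend on $d$ and $\beta$.

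\begin{cor}\label{cor:mono}
Under Assumptions \ref{as:exch}--\ref{as:overlap}, the minimax regret from right censored data has exact order
\[
n^{-(2\beta+1)/(4\beta+2d-2)},
\]
and Algorithm \ref{alg} attains it.
\end{cor}

The Rademacher complexity of $\Pi$ is at least of order $n^{-1/d}$, since $\Pi$ shatters an antichain with of order $n^{1-1/d}$ points. The minimax rate for estimating a function in $H^\beta$ is $n^{-\beta/(2\beta+d)}$. The rate in Corollary \ref{cor:mono} is faster than both. For $d=3$ and $\beta=2$ its exponent is $5/12$, against $1/3$ and $2/7$. The chain and antichain counts in the proof are familiar from isotonic regression \citep{han2019}.

\begin{proof}
Let $n$ be large and choose $\epsilon=2^{-j}\asymp n^{-1/(2\beta+d-1)}$. Then $n\epsilon^d\to\infty$, and the claimed rate is $\epsilon^{\beta+1/2}$.

\emph{Upper bound.} Let $P_l$ project each column of a table orthogonally onto the functions that are polynomials of degree below $\beta$ on each dyadic cube of side $2^{-l}$. Take $v=\mathbf 1/2$ and $W_\pi=P_j(\pi-v)$. The two columns of $W_\pi$ sum to zero, so $D^TW_\pi=W_\pi$.

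Call a cube \emph{cut} if $\pi$ is not constant on it. A chain of cubes in the direction $(1,\dots,1)$ contains at most one cut cube, so at most $d2^{l(d-1)}$ cubes of side $2^{-l}$ are cut. The cut cubes form the difference of two upper sets in a grid of side $k=2^l$. That grid has at most $4^{k^{d-1}}$ upper sets, since each of its $k^{d-2}$ planar slices is described by a lattice path.

The table $\pi-v-W_\pi$ vanishes off the cut cubes of side $\epsilon$, and on each of them it is orthogonal to polynomials of degree below $\beta$. By the Bramble--Hilbert lemma \citep[Chapter 4]{brenner2008}, on such a cube $B$ the function $f_a$ is uniformly within $C\epsilon^{\beta-d/2}\|f_a\|_{H^\beta(B)}$ of one of these polynomials. Summing over the cut cubes with the Cauchy--Schwarz inequality gives
\[
\frac1n\|\pi-v-W_\pi\|_*\le C\epsilon^{d}\,\epsilon^{\beta-d/2}\,\epsilon^{(1-d)/2}=C\epsilon^{\beta+1/2}.
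\]

For $l\ge1$, the increment $(P_l-P_{l-1})(\pi-v)$ is supported on the cut cubes of side $2^{1-l}$. It has length at most $C(n2^{-l})^{1/2}$, and it lies in one of at most $\exp(C2^{l(d-1)})$ fixed subspaces of dimension at most $C2^{l(d-1)}$. The same bounds hold for $P_0(\pi-v)$ with $l=0$. Gaussian concentration and a union bound give
\[
\frac1n\E\max_\pi\ip{W_\pi}{g}\le\frac{C}{\sqrt n}\sum_{l=0}^j2^{l(d-2)/2}\le\frac{C\epsilon^{1-d/2}}{\sqrt n}\le C\epsilon^{\beta+1/2}.
\]
Finally, $(\log n)|W_\pi|/n\le(\log n)/\sqrt n$ is of smaller order. Hence $\fB\le C\epsilon^{\beta+1/2}$, and Theorem \ref{thm:cens}(a) applies.

\emph{Lower bound.} At least $\epsilon^{1-d}/d$ cubes of side $\epsilon$ have the same sum of grid indices. Any assignment of treatments to these cubes extends to a rule in $\Pi$. Let $\psi_B$ be a fixed smooth nonnegative bump, rescaled to be supported in the cube $B$. Put $f_1=0$ and $f_2=c_1\epsilon^{\beta-1/2}\sum_B\sigma_B\psi_B$, where the sum is over these cubes and $\sigma_B=\pm1$. For a small constant $c_1$, all these tables lie in $\cF$.

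Changing one sign changes $f$ by a table of squared length $O(c_1^2n\epsilon^{2\beta+d-1})=O(c_1^2)$. By \eqref{eq:kl}, the corresponding laws $Q_f$ are within $1/2$ in total variation when $c_1$ is small. The regret is a sum of nonnegative contributions from the cubes. For any policy, the contributions of $B$ under the two values of $\sigma_B$ add up to order $\epsilon^{\beta-1/2+d}$. Averaging over the signs, as in Assouad's lemma, bounds the worst case regret below by a multiple of $\epsilon^{1-d}\epsilon^{\beta-1/2+d}=\epsilon^{\beta+1/2}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Weighting followed by maximization is a nearly optimal way to learn a policy, for any policy class and any symmetric convex model, provided that the weights are chosen jointly. Under overlap and a kernel model, unknown treatment assignment and right censoring together raise the minimax regret by at most a logarithmic factor. Since $\fB_b$ does not involve the outcomes, it can in principle be used to compare policy classes before any follow-up has taken place.

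The results have several limitations. They concern regret on the given covariates. The usual symmetrization argument bounds the population regret at the added cost of a Rademacher complexity, and we do not claim that this step is sharp. The weights may be negative. The program \eqref{eq:B} has one weight vector for each policy, so very large classes call for a structured choice of weights, such as the one in Section \ref{sec:app}. Both upper bounds hold for any weights, with $\fB_b$ replaced by the value that those weights achieve.

Two theoretical questions remain open. By Theorem \ref{thm:gap}, a characterization of the minimax regret up to a universal constant would have to account for nonlinear uses of the data. Also, Theorem \ref{thm:cens} needs overlap while Theorem \ref{thm:main} does not. A version for censored data without overlap would be useful when treatments have very different lengths of follow-up, as in the HIV cohort analyzed by \citet{leete2019}.

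\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:muhat}]
Fix a treatment $a$. Write $\lambda_i(t)=\lambda_a(t\mid X_i)$ and $S_i(t)=\exp(-\int_0^t\lambda_i)$. By Assumption \ref{as:kernel}, $\lambda_i(t)=\ip{\beta_t}{k_i}$ for some $\beta_t\in\R^n$ with $|\beta_t|\le L$. Since $|k_i|\le1$, we have $0\le\lambda_i\le L$. Let
\[
N_i(t)=\ind\{A_i=a,\ \Delta_i=1,\ Y_i\le t,\ Y_i<1\}.
\]
By Assumption \ref{as:exch}, $N_i$ has intensity $J_i\lambda_i$ in the filtration of the observed histories, and no two of these processes jump together. Put $dM_i=dN_i-J_i\lambda_i\,dt$. For bounded predictable $y_i$, the process
\begin{equation}\label{eq:expmart}
\exp\Big\{\sum_i\int_0^ty_i\,dN_i-\sum_i\int_0^t(e^{y_i}-1)J_i\lambda_i\,ds\Big\}
\end{equation}
is a martingale with mean one \citep[Chapter II]{andersen1993}.

\emph{Step 1: the risk sets stay rich.} Let $\Sigma=\eta I+\sum_ik_ik_i^T$ and $p_*=e^{-L}/\alpha$. The variables $J_i(1)$ are independent, with means at least $p_*$. The matrix $\Sigma^{-1/2}\Gamma_1\Sigma^{-1/2}$ is thus a sum of independent positive semidefinite matrices, and its mean is at least $p_*I$. Each summand has norm at most $1/\eta$, once the deterministic part $\eta\Sigma^{-1}$ is split into $\lceil\eta\rceil$ equal pieces. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012}, the smallest eigenvalue of such a sum is below $p_*/2$ with probability at most $ne^{-p_*\eta/8}$. Outside this event, with $\Lambda=2/p_*$,
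\begin{equation}\label{eq:rich}
\Sigma\preceq\Lambda\Gamma_t
\end{equation}
for all $t\le1$, because $\Gamma_t\succeq\Gamma_1$.

\emph{Step 2: bounds on the weights.} Define the imbalance
\[
\delta_j(t)=\sum_iH_{ji}(t)\lambda_i(t)-\lambda_j(t)=-\eta\,k_j^T\Gamma_t^{-1}\beta_t .
\]
Since $\Gamma_t\succeq\eta I$ and $\eta>1$, we always have
\begin{equation}\label{eq:always}
|H_{ji}|\le\frac1\eta<1,\qquad\sum_iH_{ji}^2\le k_j^T\Gamma_t^{-1}k_j\le\frac1\eta,\qquad|\delta_j|\le L .
\end{equation}
When \eqref{eq:rich} holds at time $t$, we have $\sum_j(k_j^T\Gamma_t^{-1}z)^2\le\Lambda z^T\Gamma_t^{-1}z$ for all $z$, and the matrix $(k_j^T\Gamma_t^{-1}k_i)_{j,i}$ has operator norm at most $\Lambda$. Consequently
\begin{equation}\label{eq:good}
\|H\|_{\mathrm{op}}\le\Lambda,\qquad\sum_jH_{ji}^2\le\frac\Lambda\eta,\qquad\sum_j\delta_j^2\le\Lambda L^2\eta .
\end{equation}

\emph{Step 3: an exact error formula.} Let $U_j=\widehat S_j/S_j$ and $B_j(t)=-\sum_i\int_0^tH_{ji}\,dM_i$. The product rule gives Duhamel's equation
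\[
dU_j=U_j(t-)\Big(\lambda_j\,dt-\sum_iH_{ji}\,dN_i\Big)=U_j(t-)(dB_j-\delta_j\,dt),\qquad U_j(0)=1 .
\]
Put $\omega_j(t)=U_j(t-)\int_t^1S_j(s)\,ds$. By Fubini's theorem,
\begin{equation}\label{eq:error}
\hat\mu_{ja}-\mu_{ja}=\int_0^1S_j(U_j-1)\,dt=-\sum_i\int_0^1\omega_jH_{ji}\,dM_i-\int_0^1\omega_j\delta_j\,dt .
\end{equation}

From $0<1-H_{ji}\le e^{-H_{ji}}$ we obtain $0<U_j(t)\le\exp\{B_j(t)+L\}$. Take $y_i=-\vartheta H_{ji}$ with $\vartheta=\eta/(2L)$ in \eqref{eq:expmart}. Then $|y_i|\le1$, so $e^{y_i}-1-y_i\le y_i^2$, and by \eqref{eq:always} the martingale is at least $\exp\{\vartheta B_j(t)-\vartheta^2L/\eta\}$. The maximal inequality gives $\PP(\sup_tB_j(t)>1)\le e^{-\eta/(4L)}$.

Let $\chi(t)$ be the indicator that \eqref{eq:rich} holds at $t$ and that $\max_jU_j(t-)\le e^{1+L}$. It is predictable. It equals one for all $t$, except with probability at most $ne^{-p_*\eta/8}+ne^{-\eta/(4L)}$. Define vectors in $\R^n$ by
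\[
z_i(t)=\chi(t)\big(\omega_j(t)H_{ji}(t)\big)_{j},\qquad
\xi_a=-\sum_i\int_0^1z_i\,dM_i,\qquad
\zeta_a=-\int_0^1\chi\,(\omega_j\delta_j)_j\,dt .
\]
When $\chi\equiv1$, the error vector in \eqref{eq:error} equals $\xi_a+\zeta_a$. By \eqref{eq:good}, $|\zeta_a|\le C\sqrt\eta=C\log n$. With $C_0=e^{2+2L}\Lambda^2$, we also have
\begin{equation}\label{eq:z}
|z_i(t)|^2\le C_0/\eta,\qquad\sum_iz_i(t)z_i(t)^T\preceq C_0I .
\end{equation}

\emph{Step 4: the quadratic variation in all directions.} Let $V_t=\sum_i\int_0^tz_iz_i^T\,dN_i$ and $\nu=\eta/C_0$. We follow the trace method of \citet{ahlswede2002}. As $\nu|z_i|^2\le1$, we have $\exp(\nu z_iz_i^T)\preceq I+2\nu z_iz_i^T$. By the Golden--Thompson inequality, a jump of $N_i$ raises $\tr e^{\nu V}$ by at most $2\nu z_i^Te^{\nu V_{t-}}z_i$. Compensating the jumps and using \eqref{eq:z}, we get
\[
\E\tr e^{\nu V_t}\le n+2\nu LC_0\int_0^t\E\tr e^{\nu V_s}\,ds .
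\]
The inequalities of Gronwall and Markov then give $\PP(\|V_1\|_{\mathrm{op}}>2LC_0+1)\le ne^{-\nu}$. Let $\Omega_a$ be the event that $\chi\equiv1$ and $\|V_1\|_{\mathrm{op}}\le2LC_0+1$. Since $\eta=(\log n)^2$, we have $\PP(\Omega_a^c)\le C/n$.

\emph{Step 5: subgaussian tails.} Fix $w\in\R^n$, let $x_i=-\ip{w}{z_i}$, and take $y_i=x_i-x_i^2/2$ in \eqref{eq:expmart}. As in \citet{bercu2008}, we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. It gives
\[
\E\exp\Big\{\ip{w}{\xi_a}-\tfrac12w^TV_1w-\tfrac12\sum_i\int_0^1x_i^2J_i\lambda_i\,dt\Big\}\le1 .
\]
By \eqref{eq:z} and the definition of $\Omega_a$, it follows that $\E[\ind_{\Omega_a}e^{\ip{w}{\xi_a}}]\le e^{C|w|^2}$.

Let $\Omega=\bigcap_a\Omega_a$, and let $\xi$ and $\zeta$ be the tables with columns $\ind_\Omega\xi_a$ and $\zeta_a$. H\"older's inequality over the $m$ treatments gives $\E[\ind_\Omega e^{\ip{w}{\xi}}]\le e^{C|w|^2}$ for every table $w$. The tail bound follows from Chernoff's method.
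\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $K$ be a large integer and put $\ell_j=K^{5j}$ for $j\le K$. Consider the tree whose leaves are the sequences $s=(s_1,\dots,s_K)$ with $s_j\in\{\pm1\}^{\ell_j}$. Its nodes of level $j$ are the prefixes $s_{<j}=(s_1,\dots,s_{j-1})$, and the root has level $1$. Give each node $u$ of level $j$ its own block of $\ell_j$ subjects, and let $n$ be the total number of subjects.

Let $\cF$ consist of the tables whose second column is zero and whose first column $\theta$ satisfies $|\theta|^2\le r^2=\sum_j\ell_j$. Let $Df=\theta$, so that $\rho=r$ and $\log\rho\asymp K\log K$. The policy $\pi_s$ gives treatment 1 with probabilities $(1+s_j/\ell_j)/2$ on the block of $s_{<j}$, for each $j$, and with probability $1/2$ elsewhere. Up to a term that does not depend on $s$, $2n\,\SAPE(\pi_s)$ equals
\[
V(s;\theta)=\sum_{j=1}^K\frac{\ip{s_j}{\theta_{s_{<j}}}}{\ell_j},
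\]
where $\theta_u$ is the restriction of $\theta$ to the block of $u$. It suffices to show that $2n\fB_0\ge3K/4$ and $2n\cR\le4$.

\emph{The value of the program.} Define a random leaf recursively by $s_j=\mathrm{sign}(g_{s_{<j}})$, and let $f$ have first column $\theta=\E[g\mid s]$. Then $\theta$ equals $\kappa s_j$ on the block of $s_{<j}$ and vanishes elsewhere, where $\kappa=\E|g_1|\in(3/4,1)$. Thus $f\in\cF$ and $\E f=0$. For any $v$ and any weights,
\[
\frac{\kappa K}2=\E\ip{\pi_s-v}{f}=\E\ip{\pi_s-v-D^TW_{\pi_s}}{f}+\E\ip{W_{\pi_s}}{g}.
\]
The right side is at most the bracket in \eqref{eq:B}. Hence $2n\fB_0\ge\kappa K$.

\emph{A nonlinear learner.} By adding and subtracting an independent standard normal vector, split $Z$ into independent $Z',Z''\sim N(\theta,2I)$. Flag the root, and flag a node $u$ of level $j\ge2$ if $|Z'_u|^2\ge2\ell_j+\ell_j/(2K^2)$. For any node $u$, let $s(u)$ be the leaf reached from $u$ by repeatedly taking the signs of $Z'$ on the current block. Among the leaves $s(u)$ with $u$ flagged, choose one that maximizes $V(\cdot\,;Z'')$.

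Fix $\theta$ with $|\theta|\le r$. Call a node of level $j$ \emph{heavy} if $|\theta_u|^2\ge\ell_j/K^2$, and \emph{faint} if $|\theta_u|^2\le\ell_j/(4K^2)$. The law of $|Z'_u|^2$ is stochastically increasing in $|\theta_u|$. By Gaussian and chi-square tail bounds at the two thresholds, for $j\ge2$ a heavy node is missed, or a faint node is flagged, with probability at most $4\exp(-c_2\ell_j/K^4)$, where $c_2>0$ is universal. There are at most $2^{2\ell_j/K^5}$ nodes of level $j$, so for large $K$ the expected number of flagged faint nodes below the root is at most $1$. At most $r^2$ nodes are not faint. The expected number of flagged nodes is therefore at most $r^2+2$.

Let $s^*$ be an optimal leaf. Let $u^*$ be the deepest heavy node on its path, or the root if there is none. The nodes of that path below $u^*$ contribute at most $1/K$ each to $V(s^*;\theta)$. For every coordinate,
\[
\E[\theta_i\,\mathrm{sign}(Z'_i)]\ge0\qquad\text{and}\qquad\E[\theta_i\,\mathrm{sign}(Z'_i)]\ge\E|Z'_i|-\E|Z'_i-\theta_i|\ge|\theta_i|-2 .
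\]
The noise on a block is independent of the choices that lead to it. Hence $s(u^*)$ loses at most $2$ in expectation at $u^*$, and its later contributions have nonnegative expectation. This gives
\[
\E V(s(u^*);\theta)\ge V(s^*;\theta)-3 .
\]
Since $|V|\le r$, the event that $u^*$ is not flagged costs at most $8r\exp(-c_2K^6)$, which tends to zero as $K\to\infty$. Given $Z'$, each $V(s;Z'')-V(s;\theta)$ is centered normal with variance $2\sum_j1/\ell_j\le4/K^5$. By the Gaussian maximal inequality and Jensen's inequality, the final choice loses at most $\{8K^{-5}\log(r^2+2)\}^{1/2}$ in expectation, which also tends to zero. Thus $2n\cR\le4$ for large $K$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aalen(1980)]{aalen1980} Aalen, O. (1980), `A model for nonparametric regression analysis of counting processes', \emph{Lecture Notes in Statistics} 2, 1--25.

\bibitem[Ahlswede and Winter(2002)]{ahlswede2002} Ahlswede, R. and Winter, A. (2002), `Strong converse for identification via quantum channels', \emph{IEEE Transactions on Information Theory} 48, 569--579.

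\bibitem[Andersen et~al.(1993)]{andersen1993} Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993), \emph{Statistical Models Based on Counting Processes}, Springer.

\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021} Armstrong, T.~B. and Koles\'ar, M. (2021), `Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness', \emph{Econometrica} 89, 1141--1177.

\bibitem[Aronszajn(1950)]{aronszajn1950} Aronszajn, N. (1950), `Theory of reproducing kernels', \emph{Transactions of the American Mathematical Society} 68, 337--404.

\bibitem[Athey and Wager(2021)]{athey2021} Athey, S. and Wager, S. (2021), `Policy learning with observational data', \emph{Econometrica} 89, 133--161.

\bibitem[Barnhard et~al.(2026)]{barnhard2026} Barnhard, H., Opocher, G. and Singh, R. (2026), `Stable policy learning', arXiv:2609.19418.

\bibitem[Bednorz and Lata{\l}a(2014)]{bednorz2014} Bednorz, W. and Lata{\l}a, R. (2014), `On the boundedness of Bernoulli processes', \emph{Annals of Mathematics} 180, 1167--1203.

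\bibitem[Bercu and Touati(2008)]{bercu2008} Bercu, B. and Touati, A. (2008), `Exponential inequalities for self-normalized martingales with applications', \emph{Annals of Applied Probability} 18, 1848--1869.

\bibitem[Brenner and Scott(2008)]{brenner2008} Brenner, S.~C. and Scott, L.~R. (2008), \emph{The Mathematical Theory of Finite Element Methods}, 3rd edn, Springer.

\bibitem[Donoho(1994)]{donoho1994} Donoho, D.~L. (1994), `Statistical estimation and optimal recovery', \emph{Annals of Statistics} 22, 238--270.

\bibitem[Han et~al.(2019)]{han2019} Han, Q., Wang, T., Chatterjee, S. and Samworth, R.~J. (2019), `Isotonic regression in general dimensions', \emph{Annals of Statistics} 47, 2440--2471.

\bibitem[Hu and Peale(2023)]{hu2023} Hu, L. and Peale, C. (2023), `Comparative learning: a sample complexity theory for two hypothesis classes', \emph{Innovations in Theoretical Computer Science}.

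\bibitem[Juditsky and Nemirovski(2020)]{juditsky2020} Juditsky, A. and Nemirovski, A. (2020), `On polyhedral estimation of signals via indirect observations', \emph{Electronic Journal of Statistics} 14, 458--502.

\bibitem[Kallus(2018)]{kallus2018} Kallus, N. (2018), `Balanced policy evaluation and learning', \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Katz-Samuels et~al.(2020)]{katz2020} Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020), `An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits', \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018} Kitagawa, T. and Tetenov, A. (2018), `Who should be treated? Empirical welfare maximization methods for treatment choice', \emph{Econometrica} 86, 591--616.

\bibitem[Koch et~al.(2026)]{koch2026} Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026), `Policy learning with weak signals', arXiv:2610.10167.

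\bibitem[Leete et~al.(2019)]{leete2019} Leete, O.~E., Kallus, N., Hudgens, M.~G., Napravnik, S. and Kosorok, M.~R. (2019), `Balanced policy evaluation and learning for right censored data', arXiv:1911.05728.

\bibitem[Pham et~al.(2023)]{pham2023} Pham, K., Hirshberg, D.~A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023), `A stable and efficient covariate-balancing estimator for causal survival effects', arXiv:2310.02278.

\bibitem[Qian and Murphy(2011)]{qian2011} Qian, M. and Murphy, S.~A. (2011), `Performance guarantees for individualized treatment rules', \emph{Annals of Statistics} 39, 1180--1210.

\bibitem[Russo and Zou(2016)]{russo2016} Russo, D. and Zou, J. (2016), `Controlling bias in adaptive data analysis using information theory', \emph{Artificial Intelligence and Statistics}.

\bibitem[Stoye(2012)]{stoye2012} Stoye, J. (2012), `Minimax regret treatment choice with covariates or with limited validity of experiments', \emph{Journal of Econometrics} 166, 138--156.

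\bibitem[Talagrand(2014)]{talagrand2014} Talagrand, M. (2014), \emph{Upper and Lower Bounds for Stochastic Processes}, Springer.

\bibitem[Tropp(2012)]{tropp2012} Tropp, J.~A. (2012), `User-friendly tail bounds for sums of random matrices', \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Yata(2021)]{yata2021} Yata, K. (2021), `Optimal decision rules under partial identification', arXiv:2111.04926.

\bibitem[Zhou et~al.(2023)]{zhou2023} Zhou, Z., Athey, S. and Wager, S. (2023), `Offline multi-action policy learning: generalization and optimization', \emph{Operations Research} 71, 148--183.

\end{thebibliography}

\end{document}
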